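\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{note}[theorem]{Note}
\newtheorem{example}[theorem]{Example}

\newcommand{\snet}{\mathcal{S}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\bfe}[1]{\textbf{\emph{#1}}}
\newcommand{\HB}{\hfill$\Box$}
\newcommand{\half}{\tfrac12}

\title{Paradoxes in Social Networks with Communities:\\
Stability Is Guaranteed Exactly When\\ Influence Is Reversible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Apt, Markakis and Simon showed that adding or removing one product at one node of a social network can have paradoxical effects, and asked which networks are immune. We study this question for networks divided into communities. The matrix of influences between the communities is given, while their sizes, the product sets and the thresholds are arbitrary. We prove that permanent instability is ruled out if and only if the matrix is reversible in the sense of Kolmogorov. Every violation of this condition, however small, yields a network with three products in which a single addition makes all improvement paths from an equilibrium infinite, and likewise for a single removal. When product selection is obligatory, reversibility is also necessary and sufficient to guarantee a pure Nash equilibrium. The analogue of the Braess paradox behaves differently. If each community influences itself, then its strongest form, and that of its dual, can occur exactly when some community reaches all the others. In particular, one more product can inevitably make everybody strictly worse off in a complete graph with equal weights. Finally, for a fixed weighted graph and an unrestricted number of products, a removal can trigger some infinite improvement path if and only if the weights are not reversible.
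\end{abstract}

\section{Introduction}
\label{sec:intro}

Braess \cite{Bra68} observed that opening a road can slow down every driver. Today we also know where this can happen. Among undirected two-terminal networks with nonatomic traffic, the series-parallel ones are precisely those that are immune for all choices of the travel times, see \cite{Mil06}. In particular, there is no paradox when the drivers merely choose one of several parallel roads.

Apt, Markakis and Simon \cite{AMS13} found related phenomena in a setting where the agents benefit from making the same choice. They used the social networks with multiple products of \cite{AM11} and the associated games of \cite{SA15}. Starting in a Nash equilibrium, one node gains or loses one product, and the agents then react by profitable deviations. An addition can make everybody worse off (the network is \emph{vulnerable}) or start a sequence of deviations that never ends (it is \emph{fragile}). A removal can make everybody better off (the network is \emph{inefficient}) or, again, start an endless sequence (it is \emph{unsafe}). Each paradox has a version in which the outcome is possible and a version in which it is inevitable. The existence of the strongest form of vulnerability was left open in \cite{AMS13} and was established by Raskin and Nikitenkov \cite{RN16}, using a specially designed directed graph.

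These examples do not tell us which feature of social influence is responsible for the paradoxes. The search for immune classes of networks was begun in \cite{AMS13}, with results on two products, on simple cycles and on certain networks without source nodes, and was proposed there for further study.

We address this question for networks that consist of \emph{communities}. The influence of one agent on another depends only on the communities to which they belong, and is recorded in a matrix $A$. We ask whether $A$ excludes a paradox for all community sizes, product sets and thresholds.

Our main result is that $A$ excludes permanent instability if and only if it is \emph{reversible}: around every cycle of communities, the product of the influences is the same in both directions. If $A$ is reversible, all improvement paths are finite. If it is not, then three products suffice to make instability inevitable, both after an addition and after a removal. Thus two communities are stable however unequally they influence each other, while three communities can be unstable although all influences are almost equal. The same condition characterizes the matrices that guarantee a pure Nash equilibrium, provided that product selection is obligatory or that every community is reached from a community of source nodes.

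Our second result is that no such protection is available against the analogue of the Braess paradox. Its strongest form occurs with three products in a single community, that is, in a complete graph with equal weights. This is an ordinary market with linear network effects, and the counterpart of the parallel roads. More generally, when each community influences itself, the strongest forms of vulnerability and inefficiency occur exactly when some community reaches all the others.

That reversibility suffices for stability is a known potential argument in the sense of \cite{MS96}. Potentials were used for anonymous positive externalities in \cite{KLW97}, and on a strongly connected graph reversibility is the `correlated coordination' condition that Anshelevich and Sekar \cite{AnS14} proved sufficient. Our contribution is the converse. Potentials have been shown to be necessary for equilibria in other classes, notably cost sharing games \cite{GMW14} and resource graph games \cite{HKM20}. There a counterexample may use strategies that are sets of resources, while here each agent selects at most one of three products. Particular cyclic games without equilibria appear in \cite{SA15,AS13,AnS14}, and Neary \cite{Nea26} obtains one on every non-bipartite graph for binary games with strategic substitutes. In those examples the strengths of the interactions are chosen to suit the construction. The difficulty in our case is that they are prescribed, and can be arbitrarily close to those of a potential game.

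Section~\ref{sec:prelim} fixes the terminology. Sections~\ref{sec:vul}--\ref{sec:uns} treat the four paradoxes in turn, with the main construction in Section~\ref{sec:fra}. Section~\ref{sec:ne} draws the consequences for the existence of Nash equilibria. In Section~\ref{sec:fixed} we show that reversibility is the exact condition for a single weighted graph as well, if we ask about the possibility of instability after a removal. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Strategic games}

We consider finite games and pure strategies. The payoff of player $i$ in a joint strategy $s=(s_i,s_{-i})$ is $p_i(s)$. A \bfe{profitable deviation} is a change of strategy by one player that strictly raises his payoff. A \bfe{Nash equilibrium} is a joint strategy without profitable deviations. An \bfe{improvement path} is a sequence of profitable deviations that is infinite or ends in a Nash equilibrium. We write $s>_s s'$ if $p_i(s)>p_i(s')$ for every $i$.

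\subsection{Social networks}

A \bfe{network} $\snet$ has a finite set $V$ of agents, who are the nodes of a directed graph without loops. An edge $(j,i)$ has a weight $w_{ji}>0$ and makes $j$ a \bfe{neighbour} of $i$. We put $w_{ji}=0$ if there is no such edge, and require $\sum_j w_{ji}\le 1$. An agent without neighbours is a \bfe{source node}. Each agent $i$ has a finite non-empty set $P(i)$ of \bfe{products} and a \bfe{threshold} $\theta(i,t)\in(0,1]$ for each $t\in P(i)$.

If $\snet'$ is obtained from $\snet$ by giving one agent one more product, with some threshold, then $\snet'$ is an \bfe{expansion} of $\snet$ and $\snet$ is a \bfe{contraction} of $\snet'$.

\subsection{Social network games}

In the game $\game(\snet)$ agent $i$ either uses a product from $P(i)$ or \bfe{abstains}. Abstaining is denoted by $t_0$ and pays $0$. A source node receives a constant $c_0>0$ for using any product. For any other agent $i$ and $t\in P(i)$,
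\[
p_i(t,s_{-i})=\sum_{j\ne i,\ s_j=t}w_{ji}-\theta(i,t).
\]
We call the sum the \bfe{support} of $i$ for $t$.

The following notions come from \cite{AMS13}. Let $s$ be a Nash equilibrium of $\game(\snet)$, let $\snet'$ be an expansion or a contraction of $\snet$, and consider the improvement paths of $\game(\snet')$ that start in $s$. After a contraction, such a path opens with the affected agent selecting any of his remaining strategies. The network $\snet$ is
\begin{itemize}
\item $\forall s$-\bfe{vulnerable} if for some $s$ and some expansion every such path ends in an equilibrium $s'$ with $s>_s s'$,
\item $\forall$-\bfe{fragile} if for some $s$ and some expansion every such path is infinite,
\item $\forall s$-\bfe{inefficient} if for some $s$ and some contraction every such path ends in an equilibrium $s'$ with $s'>_s s$,
\item $\forall$-\bfe{unsafe} if for some $s$ and some contraction every such path is infinite.
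\end{itemize}
Replacing `every such path' by `some such path' gives the weaker notions with the prefix $\exists$. Further, $\snet$ is \bfe{fragile} (respectively, \bfe{unsafe}) if its game has a Nash equilibrium and the game of some expansion (respectively, contraction) has none. In \cite{AS13,RN16} the outcome $s'$ is required to be an equilibrium of both games. Our examples meet this requirement too.

\subsection{Influence matrices}

An \bfe{influence matrix} is a non-negative real $k\times k$ matrix $A$, whose indices are called \bfe{communities}. A network is \bfe{over} $A$ if its agents can be partitioned into non-empty sets $V_1,\dots,V_k$ so that, for some $\delta>0$,
\[
w_{ij}=\delta A_{\sigma\tau}\qquad\text{for all distinct } i\in V_\sigma,\ j\in V_\tau .
\]
Every network is over its own weight matrix, with one agent per community. We view $A$ as a directed graph with an edge from $\sigma$ to $\tau$ when $A_{\sigma\tau}>0$. We say that $\sigma$ \bfe{reaches} $\tau$ if there is a path, possibly empty, from $\sigma$ to $\tau$.

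The matrix $A$ is \bfe{reversible} if for all $\ell\ge3$ and all distinct $\sigma_1,\dots,\sigma_\ell$
\begin{equation}\label{eq:kol}
A_{\sigma_1\sigma_2}A_{\sigma_2\sigma_3}\cdots A_{\sigma_\ell\sigma_1}
=A_{\sigma_2\sigma_1}A_{\sigma_3\sigma_2}\cdots A_{\sigma_1\sigma_\ell}.
\end{equation}
This is Kolmogorov's criterion from the theory of Markov chains, see \cite{Kel79}.

\begin{example}\rm
Symmetric matrices, triangular matrices and all $2\times2$ matrices are reversible. The $3\times3$ matrix with $A_{12}=1+\varepsilon$ and all other entries equal to $1$ is not reversible for any $\varepsilon>0$. \HB
\end{example}

The next lemma is the standard potential argument, cf.\ \cite[Theorem 3.2]{AnS14}.

\begin{lemma}\label{lem:pot}
\mbox{}
\begin{enumerate}[(i)]
\item Let $U$ be a set of agents with numbers $\lambda_i>0$ such that $\lambda_iw_{ji}=\lambda_jw_{ij}$ for $i,j\in U$. If in an improvement path the neighbours of $U$ outside $U$ deviate finitely often, then so do the members of $U$.
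\item If $A$ is reversible, then in every network over $A$ all improvement paths are finite.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ Once the outside neighbours have stopped, the payoff of $i\in U$ is his support from within $U$ plus a term $e_i(s_i)$ that depends only on his own strategy. A deviation of $i$ then changes
\[
\sum_{\{i,j\}\subseteq U,\ s_i=s_j\ne t_0}\lambda_iw_{ji}+\sum_{i\in U}\lambda_ie_i(s_i)
\]
by $\lambda_i$ times his gain. This expression takes finitely many values.

$(ii)$ Consider a strongly connected component of $A$. Each of its edges lies on a simple cycle, so by (\ref{eq:kol}) the opposite edge is present too. A closed walk decomposes into simple cycles, so the product of the ratios $A_{\tau\sigma}/A_{\sigma\tau}$ over its edges $(\sigma,\tau)$ is $1$. Let $\lambda_\tau$ be this product along any walk from a fixed community of the component to $\tau$. Then $\lambda_\tau A_{\sigma\tau}=\lambda_\sigma A_{\tau\sigma}$ within the component. Now apply $(i)$ to the agents of each component, in a topological order.
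\end{proof}

Two conventions will shorten our constructions. First, multiplying all weights and thresholds by the same positive number does not affect any comparison between the payoffs of an agent. So when building a network over $A$ we may fix any $\delta$ and ignore the upper bounds on the weights and thresholds, which can be restored at the end.

Second, we designate some agents as \bfe{anchors}; they resemble the `spirits' of \cite{RN16}. An anchor has a single product and a threshold below every positive weight. He is always either a source node or has a neighbour who is an anchor for the same product. A joint strategy is \bfe{anchored} if no anchor abstains. All anchors then have positive payoffs, so profitable deviations lead from anchored joint strategies to anchored ones.

\section{Vulnerable networks}
\label{sec:vul}

We begin by showing that the strongest form of vulnerability needs no special graph.

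\begin{theorem}\label{thm:vul}
Suppose that some community $\sigma$ with $A_{\sigma\sigma}>0$ reaches every community. Then there is a $\forall s$-vulnerable network over $A$ with three products. In particular, there is one whose graph is complete and has equal weights.
\end{theorem}

By \cite[Theorem 6]{AMS13} two products would not suffice. We first describe the network and then establish three lemmas about it.

Take the weights inside $\sigma$ equal to $1$, and let the products be $a,b,c$. Each community other than $\sigma$ consists of one agent, called an \emph{outsider}. Let $\Lambda$ be the total weight of the edges from the outsiders to a member of $\sigma$, and put
\[
W:=255+\Lambda,\qquad H:=W+100 .
\]
In the case of the complete graph there are no outsiders and $\Lambda=0$.

In the initial joint strategy $s$ every agent uses a product, called his \emph{home} product. Instead of the thresholds we specify the \emph{values} $v(i,t):=p_i(t,s_{-i})$. The community $\sigma$ consists of $K>H$ anchors for each product and of the groups in Table~\ref{tab:vul}. Thanks to the anchors, the listed values correspond to positive thresholds.

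\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{c|r|c|ccc}
group & size & home & value of $a$ & value of $b$ & value of $c$\\ \hline
$I$   & 1   & $a$ & $\half$ & $[\,W+\tfrac34\,]$ & \\
$M$   & 2   & $a$ & $H$ & $H$ & $H-\half$\\
$D_a$ & 6   & $a$ & $\half$ & & \\ \hline
$Y$   & 3   & $b$ & $H-12$ & $H$ & $H-1$\\
$Z$   & 52  & $b$ & & $H$ & $H-1$\\
$L$   & 1   & $b$ & & $H$ & $H-W+\tfrac92$\\
$D_b$ & 200 & $b$ & & $\half$ & \\ \hline
$F$   & 1   & $c$ & & $H$ & $H$\\
$X$   & 8   & $c$ & $H-50$ & & $H$\\
$X'$  & 8   & $c$ & $H-75$ & & $H$\\
$D_c$ & 60  & $c$ & & & $\half$
\end{tabular}
\caption{\label{tab:vul}A $\forall s$-vulnerable network. A blank marks an unavailable product. The product in brackets is added by the expansion.}
\end{table}

Each outsider has the single product $b$. If the members of $\sigma$ are his neighbours, each with weight $w$, we call him \emph{near} and give him the value $99.5\,w$. Any other outsider is \emph{far} and has a positive value below every positive weight. A far outsider has another outsider as a neighbour, so these thresholds are positive too. His payoff from $b$ is negative if one of his neighbours abstains, and positive otherwise.

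This defines $\snet$. Every home product has a positive and maximal value, so $s$ is a Nash equilibrium. The expansion $\snet'$ gives product $b$ to agent $I$.

The idea is to create a bubble. After $I$ moves to $b$, agent $F$ follows and $c$ collapses. Those who flee from $c$ inflate $a$, which lures $Y$ away from $b$, and so $b$ collapses as well. Those who flee from $b$ partly restore $c$. This draws the newcomers away from $a$, which is the last to collapse.

For an anchored joint strategy let $\Delta_t$ be the change, relative to $s$, in the number of members of $\sigma$ who use $t$, except that from $\Delta_b$ we also subtract the weights of the edges from the abstaining outsiders to a member of $\sigma$. Write $n_b$ for the change in the number alone. Then
\[
-9\le\Delta_a\le19,\qquad -77\le\Delta_c\le58,\qquad -W-1\le n_b-\Lambda\le\Delta_b\le n_b\le4 .
\]
The payoff of a member $i$ of $\sigma$ from a product $t$ is $v(i,t)+x_t$, where $x_t$ is $\Delta_t$ with his own contribution left out. So $x_t=\Delta_t$ with two exceptions: $x_t=\Delta_t+1$ if $t$ is his home product and he has left it, and $x_t=\Delta_t-1$ if he uses $t$ and it is not his home product.

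By the choice of $H$, the members of $M,Y,Z,L,F,X,X'$ obtain a positive payoff from each of their products, so they never abstain. We call them \emph{committed}. Let $s'$ be the anchored joint strategy in which all committed agents use $c$, while $I$, the members of $D_a,D_b,D_c$ and the outsiders abstain.

\begin{lemma}\label{lem:unique}
An anchored Nash equilibrium of $\game(\snet')$ in which all of $D_c$ abstain equals $s'$.
\end{lemma}

\begin{proof}
Fix such an equilibrium, and let $\xi$ be the number of members of $X\cup X'$ who use $a$. Note that $\Delta_c\le58-60=-2$.

We first show that all of $D_b$ abstain. Otherwise $\Delta_b\ge-\half>\Delta_c$. The members of $M,Y,Z,L,F$ value $b$ at least as much as $c$, so none of them uses $c$. Hence $\Delta_c=-61-\xi$, and we conclude in turn the following.
\begin{itemize}
\item Since $\Delta_a\ge\xi-9$, we have $\Delta_a-\Delta_c\ge52>50$. So all of $X$ use $a$.
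\item Now $\Delta_a\ge-1$. An abstaining member of $D_a$ could obtain $\half+\Delta_a+1>0$, so all of $D_a$ use $a$.
\item Now $\Delta_a\ge5>\Delta_b$. So both members of $M$ use $a$, and $\Delta_b\le2$.
\item Now $\Delta_a\ge\xi-1$ and $\Delta_a-\Delta_c\ge60+2\xi\ge76>75$. So all of $X'$ use $a$.
\item Now $\Delta_a-12\ge3>\Delta_b$. So no member of $Y$ uses $b$.
\end{itemize}
This gives $\Delta_b\le2-3=-1$, a contradiction.

So $n_b\le-196$. The near outsiders therefore abstain and, by induction on the distance from $\sigma$, so do the far ones. As $\Delta_c\ge-77$, no member of $M,Y,Z,F$ uses $b$. In particular $F$ and all of $Z$ use $c$, so $\Delta_c\ge-8-\xi$, while $\Delta_a\le\xi+3$. For a member of $X\cup X'$ who uses $a$ we would have $x_a-x_c\le2\xi+9\le41<50$. Hence $\xi=0$. For a member of $Y$ who uses $a$ we would then have $x_a-x_c\le10<11$. Hence all of $Y$ use $c$.

Let $\mu$ be the number of members of $M$ who use $c$. Let $\iota\in\{0,1\}$ indicate that $I$ uses $b$, and $\eta\in\{0,1\}$ that $L$ uses $c$. Then
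\[
\Delta_b=\iota-\eta-W,\qquad \Delta_c=\mu+\eta-5 .
\]
So for $L$ the payoff from $c$ minus the payoff from $b$ is $\mu-\iota-\half$. For $I$ the payoff from $b$ is $\tfrac34-\eta$, and the payoff from $a$ is at most $\half-\mu$.

If $I$ used $a$ and $\mu=0$, then $\eta=0$ and $I$ would gain by switching to $b$. Hence $\Delta_a\le-1$. So all of $D_a$ abstain and $\Delta_a\le-7<\Delta_c-\half$, which forces $\mu=2$. Then $\eta=1$. Both products of $I$ now have negative payoffs, so he abstains.
\end{proof}

\begin{lemma}\label{lem:reach}
Every finite improvement path of $\game(\snet')$ that starts in $s$ ends in $s'$.
\end{lemma}

\begin{proof}
The only profitable deviation in $s$ is that of $I$ to $b$. Call the \emph{opening} the part of the path after this step during which no agent with home product $b$ has yet deviated. In the opening $I$ stays with $b$, which pays him more than $W$. So throughout the opening $\Delta_b=n_b\ge1$ and $\Delta_c\le2$.

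The opening contains no Nash equilibrium. Indeed, in such an equilibrium no member of $M$ would use $c$, as he would have $x_c-\half\le\half<x_b$. Hence $\Delta_c\le0$, so $F$ would use $b$. Then $\Delta_c\le-1$, so all of $D_c$ would abstain. As the members of $D_b$ still use $b$, this contradicts Lemma~\ref{lem:unique}.

So the opening is ended by a deviation of an agent with home product $b$. All these agents have positive payoffs, and none of them gains from $c$, because $\Delta_c-1\le\Delta_b$. Thus a member of $Y$ switches to $a$, which requires $\Delta_a>13$. Until a member of $X'$ deviates we have $\Delta_a\le7$ in the opening, so such a deviation took place earlier.

Just before the first deviation in $X'$ we have $\Delta_a\le7$ and $\Delta_c\ge-9-d$, where $d$ members of $D_c$ abstain. The deviation is profitable, so $16+d>75$, that is, $d=60$. Whenever all of $D_c$ abstain we have $\Delta_c\le-2$, and returning to $c$ would pay at most $-\half$. So they abstain forever, and Lemma~\ref{lem:unique} applies to the end of the path.
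\end{proof}

\begin{lemma}\label{lem:finite}
Every improvement path of $\game(\snet')$ that starts in $s$ is finite.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pot}$(i)$, applied to the members of $\sigma$, it suffices to show that each outsider deviates at most once. No outsider deviates before $n_b$ first equals $-100$. Suppose that this moment arrives. We claim that $n_b\le-100$ from then on.

While using $b$, agent $I$ receives at least $254+n_b$, and his alternatives pay less than $20$. While using $b$, agent $L$ receives at least $H-\Lambda+n_b$, and $c$ pays him less than $H-\Lambda-192$. So neither has left $b$ before this moment, and both use it now. Further, as long as $n_b\le-100$, no other member of $\sigma$ can profitably switch to $b$. A member of $D_b$ would obtain a negative payoff, and a member of $M,Y,Z,F$ would obtain at most $H-99$, whereas $a$ or $c$ pays him at least $H-79$. So, by induction, every later user of $b$ in $\sigma$ already uses it at this moment. This proves the claim.

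Consequently a near outsider never returns to $b$. The first outsider to return would thus be far. But he left because one of his neighbours abstained, and that neighbour still abstains. So no outsider returns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vul}]
By Lemmas~\ref{lem:reach} and~\ref{lem:finite} every improvement path from $s$ ends in $s'$. As $I$ abstains in $s'$, it is a Nash equilibrium of $\game(\snet)$ as well. In $s'$ we have $\Delta_a=-9$, $\Delta_b=-W-1$ and $\Delta_c=-2$. Those who abstain in $s'$ had positive payoffs in $s$. Everybody else uses a product $t$ with $x_t<0$ whose value does not exceed that of his home product. Hence $s>_s s'$.
\end{proof}

For the complete graph we can take $K=356$, which gives $1410$ agents. We have not tried to minimize this number.

\section{Fragile networks}
\label{sec:fra}

We now turn to permanent instability, where the answer does depend on the sizes of the entries of $A$.

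\begin{theorem}\label{thm:fra}
Let $A$ be an influence matrix.
\begin{enumerate}[(i)]
\item If $A$ is reversible, then no network over $A$ is $\exists$-fragile.
\item If $A$ is not reversible, then some network over $A$ with three products is $\forall$-fragile.
\end{enumerate}
\end{theorem}

The proof of $(ii)$ has three steps. We isolate a cycle of communities that violates (\ref{eq:kol}). We then find monotone response functions on this cycle that have no joint fixed point. Finally, we choose thresholds so that in an equilibrium each community follows its response function.

\begin{lemma}\label{lem:cycle}
If $A$ is not reversible, then there are distinct communities $\sigma_1,\dots,\sigma_\ell$, with $\ell\ge3$ and indices taken modulo $\ell$, such that
\begin{enumerate}[(i)]
\item the numbers $\alpha_j:=A_{\sigma_{j-1}\sigma_j}$ and $\beta_j:=A_{\sigma_{j+1}\sigma_j}$ satisfy $\prod_j\alpha_j>\prod_j\beta_j$,
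\item $A_{\sigma_i\sigma_j}=0$ whenever $i\notin\{j-1,j,j+1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A sequence that violates (\ref{eq:kol}), or its reversal, satisfies $(i)$. Take a shortest cycle $C$ that satisfies $(i)$, and suppose $A_{\sigma\tau}>0$ for two distinct non-consecutive members of $C$. Let $C_1$ go from $\sigma$ to $\tau$ and return along $C$, and let $C_2$ go from $\tau$ to $\sigma$ and return along $C$. Both have length at least $3$ and are shorter than $C$. If $A_{\tau\sigma}=0$, then $C_1$ satisfies $(i)$. Otherwise the forward products of $C_1$ and $C_2$ multiply to $A_{\sigma\tau}A_{\tau\sigma}$ times that of $C$, and the same holds for the backward products. So $C_1$ or $C_2$ satisfies $(i)$. Both cases contradict the choice of $C$.
\end{proof}

\begin{note}\label{not:cyc}
If $\rho_1,\dots,\rho_m\ge0$ and $\prod_i\rho_i<1$, then there are positive integers $g_1,\dots,g_m$ with $g_i>\rho_ig_{i+1}$ for all $i$ modulo $m$.
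\end{note}

\begin{proof}
Take $\rho'_i>\rho_i$ with $\prod_i\rho'_i=1$ and a positive solution of $g_i=\rho'_ig_{i+1}$. It satisfies the strict inequalities. Perturb it to a rational one and clear the denominators.
\end{proof}

The next lemma is the heart of the argument. It converts an arbitrarily small bias around a cycle into the absence of a fixed point.

\begin{lemma}\label{lem:nofix}
Let $\ell\ge3$, $\alpha_j>0$, $\beta_j\ge0$ and $\prod_{j=1}^\ell\alpha_j>\prod_{j=1}^\ell\beta_j$. For $z\in\mathbb R^\ell$ put
\[
u_j(z):=\alpha_jz_{j-1}+\beta_jz_{j+1},\qquad\text{where } z_0:=-z_\ell,\quad z_{\ell+1}:=-z_1 .
\]
Then there are positive integers $m_j$ and non-decreasing functions $f_j:\mathbb R\to\{0,\dots,m_j\}$ such that no $z$ satisfies $z_j=f_j(u_j(z))$ for all $j$.
\end{lemma}

\begin{proof}
Coordinate $j$ will move between $0$ and $m_j:=n_jh_j$ in $n_j$ steps of size $h_j$. We say that it is at \emph{level} $r$ when it equals $rh_j$. The order of the steps is given by a word $\omega$ that contains each letter $j$ exactly $n_j$ times. We shall have $n_1=1$, and $\omega$ will begin with $1$.

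The \emph{ascent} starts in $(0,\dots,0)$, reads $\omega$, and for each letter $j$ raises coordinate $j$ by one level. The \emph{descent} starts in $(m_1,\dots,m_\ell)$, reads $\omega$ in the same order, and for each letter $j$ lowers coordinate $j$ by one level. Let $u_j^+(r)$ be the value of $u_j$ when the ascent takes coordinate $j$ from level $r-1$ to $r$. Let $u_j^-(r)$ be its value when the descent takes it from level $r$ to $r-1$. Our aim is to arrange that
\begin{equation}\label{eq:gap}
u_j^+(r)>u_j^-(r)\qquad\text{for all } j \text{ and } 1\le r\le n_j .
\end{equation}
Below, the indices of $g$ and $m$ are taken modulo $\ell$.

\medskip\noindent\emph{Case 1: $\ell$ is odd.}
The inequalities
\begin{equation}\label{eq:g}
\alpha_jg_{j-1}>\beta_jg_{j+1}\qquad(j=1,\dots,\ell)
\end{equation}
form a single cyclic system, so by Note~\ref{not:cyc} they have a solution in positive integers. Take $n_j=1$, $h_j=g_j$ and $\omega=1,2,\dots,\ell$. For $1<j<\ell$ we have $u_j^+(1)=\alpha_jm_{j-1}$ and $u_j^-(1)=\beta_jm_{j+1}$. Further,
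\[
u_1^+(1)=0=u_\ell^-(1),\quad u_1^-(1)=-\alpha_1m_\ell+\beta_1m_2,\quad u_\ell^+(1)=\alpha_\ell m_{\ell-1}-\beta_\ell m_1 .
\]
So for every $j$
\begin{equation}\label{eq:plain}
u_j^+(1)-u_j^-(1)=\alpha_jm_{j-1}-\beta_jm_{j+1},
\end{equation}
which is positive.

\medskip\noindent\emph{Case 2: $\ell$ is even.}
Now (\ref{eq:g}) splits into two cyclic systems, one of which may be unsolvable. We transfer slack between them by letting three coordinates move in interleaved steps. Choose positive integers $q,q'$ with
\[
\frac{q'}{q}\prod_{j\text{ even}}\frac{\beta_j}{\alpha_j}<1
\qquad\text{and}\qquad
\frac{q}{q'}\prod_{j\text{ odd}}\frac{\beta_j}{\alpha_j}<1 .
\]
This is possible because $\prod_j\beta_j/\alpha_j<1$. In (\ref{eq:g}) replace the inequalities for $j=2,3,4$ by
\begin{equation}\label{eq:g2}
\alpha_2g_1>q'\beta_2g_3,\qquad \alpha_3g_2/q>\beta_3g_4/q',\qquad q\alpha_4g_3>\beta_4g_5 .
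\end{equation}
By Note~\ref{not:cyc} both systems now have solutions in positive integers, and we take these divisible by $qq'$. Put
\[
(n_2,n_3,n_4):=(q,\ q+q'-1,\ q'),\qquad (h_2,h_3,h_4):=(g_2/q,\ g_3,\ g_4/q'),
\]
and $n_j:=1$, $h_j:=g_j$ for the other $j$. So $m_j=g_j$ for $j\ne3$. Let
\[
\omega:=1,\ (2,3)^{q},\ (4,3)^{q'-1},\ 4,\dots,\ell ,
\]
where exponents denote repetition. For $j\notin\{2,3,4\}$ equation (\ref{eq:plain}) holds as before and yields (\ref{eq:gap}). For the remaining $j$ we list the levels of the coordinates $j-1$ and $j+1$ at the moment when coordinate $j$ passes between the levels $r-1$ and $r$. Write $e:=\min(r,q)$ and $e':=\min(r,q')$.
\[
\begin{array}{c|c|c|c}
j&\text{ascent}&\text{descent}&u_j^+(r)-u_j^-(r)\\ \hline
2&(1,\ r-1)&(0,\ q'+r-1)&\alpha_2g_1-q'\beta_2g_3\\
3&(e,\ r-e)&(r-e',\ e')&(e+e'-r)(\alpha_3g_2/q-\beta_3g_4/q')\\
4&(q+r-1,\ 0)&(r-1,\ 1)&q\alpha_4g_3-\beta_4g_5
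\end{array}
\]
If $\ell=4$, then in the last row $z_5=-z_1$ has the levels $-1$ and $0$ instead of $0$ and $1$, and the difference is the same. In the middle row $e+e'-r\ge1$, since $1\le r\le q+q'-1$. So (\ref{eq:gap}) follows from (\ref{eq:g2}).

\medskip
In both cases define
\[
f_j(u):=h_j\cdot\bigl|\{r\mid u_j^+(r)\le u\}\bigr| .
\]
When $z_1$ is fixed, each $u_j$ with $j\ge2$ is non-decreasing in the other coordinates. In particular $u_j^+(r)$ is non-decreasing in $r$. Together with (\ref{eq:gap}) this gives
\begin{equation}\label{eq:push}
u\ge u_j^+(r)\ \Rightarrow\ f_j(u)\ge rh_j,\qquad
u\le u_j^-(r)\ \Rightarrow\ f_j(u)\le(r-1)h_j .
\end{equation}

Suppose that $z_j=f_j(u_j(z))$ for all $j$. Then $z_1\in\{0,m_1\}$.

Let $z_1=m_1$. We claim that $z\ge y$ for every point $y$ of the ascent. This is clear up to and including the first step. If $z\ge y$ and a later step raises coordinate $j$ of $y$ to level $r$, then $y_1=z_1$ and $u_j(z)\ge u_j(y)=u_j^+(r)$. So $z_j\ge rh_j$ by (\ref{eq:push}), which proves the claim. Hence $z=(m_1,\dots,m_\ell)$. But then $u_1(z)=u_1^-(1)$, and (\ref{eq:push}) gives $z_1=0$.

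Let $z_1=0$. The same induction along the descent gives $z=(0,\dots,0)$. But then $u_1(z)=u_1^+(1)$, and (\ref{eq:push}) gives $z_1=m_1$. In both cases we have a contradiction.
\end{proof}

To implement the functions $f_j$ we must neutralize the influence of a community on itself, which may be much stronger than the bias around the cycle. For this we use staggered thresholds, a device that goes back to Granovetter \cite{Gra78}.

\begin{lemma}\label{lem:core}
If $A$ is not reversible, then there is a network $\snet^*$ over $A$ with the products $a,b,c$ and the following properties.
\begin{enumerate}[(i)]
\item Every community contains the same number $K\ge2$ of anchors for each product. Every other agent, called active, has two products, and both give him a positive payoff in every anchored joint strategy.
\item Each threshold of an active agent exceeds the total weight of the edges to him from the active agents.
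\item $\game(\snet^*)$ has no anchored Nash equilibrium.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\delta=1$, and take $\sigma_j,\alpha_j,\beta_j$ from Lemma~\ref{lem:cycle}. Put $\gamma_j:=A_{\sigma_j\sigma_j}$. Only the communities $\sigma_j$ contain active agents. Those in $\sigma_j$ have a \emph{low} and a \emph{high} product, namely
\[
(\text{low},\text{high})=
\begin{cases}
(a,b)&\text{if } j=1,\\
(a,c)&\text{if } 1<j<\ell,\\
(b,c)&\text{if } j=\ell .
\end{cases}
\]
Let $\kappa_j\in\{1,2\}$ be the number of products common to the pairs of $\sigma_j$ and $\sigma_{j+1}$. Apply Lemma~\ref{lem:nofix} to the numbers $\kappa_{j-1}\alpha_j$ and $\kappa_j\beta_j$. This is allowed, since both products get multiplied by $\prod_j\kappa_j$. We obtain $u_j$, $m_j$ and $f_j$. Place in $\sigma_j$ active agents numbered $1,\dots,m_j$.

Consider an anchored joint strategy in which no active agent abstains, and let $z_j$ be the number of active agents of $\sigma_j$ who use their high product. A product common to two consecutive communities is low for both or high for both, except for $b$, which is high for $\sigma_1$ and low for $\sigma_\ell$. This exception accounts for the signs in $z_0$ and $z_{\ell+1}$. The anchors support all products equally. So, by Lemma~\ref{lem:cycle}$(ii)$, for an active agent of $\sigma_j$ the support for high minus the support for low equals
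\[
C_j+u_j(z)+2\gamma_jz'_j ,
\]
where $z'_j$ counts the \emph{other} active agents of $\sigma_j$ who use high, and $C_j$ depends neither on $z$ nor on $K$.

The function $u_j$ takes finitely many values on the possible vectors $z$. Since $f_j$ is non-decreasing, for each $r\in\{1,\dots,m_j\}$ there is a number $\zeta_{j,r}$, different from all these values, such that
\[
f_j(u_j(z))\ge r\iff u_j(z)>\zeta_{j,r}.
\]
Let the threshold of agent $r$ of $\sigma_j$ for high, minus his threshold for low, be $C_j+\zeta_{j,r}+2\gamma_j(r-1)$. His payoff from high minus his payoff from low is then
\begin{equation}\label{eq:diff}
u_j(z)-\zeta_{j,r}+2\gamma_j(z'_j-r+1).
\end{equation}
Only the differences of the thresholds are prescribed, so we can take the thresholds large enough for $(ii)$. Then we take $K\ge2$ so large that every $K\alpha_j$ exceeds all of them, which gives $(i)$.

Consider now an anchored Nash equilibrium. By $(i)$ no active agent abstains. Suppose $z_j<f_j(u_j(z))$. Some agent $r\le z_j+1$ uses low. For him $z'_j=z_j\ge r-1$ and $u_j(z)>\zeta_{j,r}$, so (\ref{eq:diff}) is positive and he gains by switching. Suppose $z_j>f_j(u_j(z))$. Some agent $r\ge z_j$ uses high. For him $z'_j=z_j-1\le r-1$ and $u_j(z)<\zeta_{j,r}$, so (\ref{eq:diff}) is negative and he gains by switching. Hence $z_j=f_j(u_j(z))$ for all $j$, which Lemma~\ref{lem:nofix} excludes.
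\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fra}]
Part $(i)$ follows from Lemma~\ref{lem:pot}$(ii)$.

For $(ii)$, remove the high product of every active agent of $\snet^*$. The resulting network has an anchored Nash equilibrium, in which everybody uses his only product. Restore the removed products one at a time. Since $\snet^*$ has no anchored equilibrium, at some point we pass from a network $\snet$ with an anchored equilibrium $s$ to an expansion $\snet'$ without one. An improvement path of $\game(\snet')$ that starts in $s$ stays anchored, so it cannot end. Hence $\snet$ is $\forall$-fragile.
\end{proof}

The number of products cannot be lowered. This follows from a standard property of supermodular games, cf.\ \cite{FM01}.

\begin{note}\label{not:two}
With two products, a finite improvement path starts in every joint strategy. So no such network is $\forall$-fragile or $\forall$-unsafe.
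\end{note}

\begin{proof}
Order the strategies by $a<t_0<b$. Perform upward profitable deviations as long as possible, and afterwards perform profitable deviations to best responses. When an agent moves down, the gain of any other agent from an upward deviation does not increase. So in the second stage no upward deviation ever becomes profitable, and the stage ends.
\end{proof}

\section{Inefficient networks}
\label{sec:ine}

The dual of Theorem~\ref{thm:vul} holds under the same assumption and is much easier.

\begin{theorem}\label{thm:ine}
Suppose that some community $\sigma$ with $A_{\sigma\sigma}>0$ reaches every community. Then there is a $\forall s$-inefficient network over $A$ with two products.
\end{theorem}

\begin{proof}
Take the weights inside $\sigma$ equal to $1$. This community consists of two anchors for $b$ and of agents $1$ and $2$, who have the threshold $\half$ for $a$ and $\tfrac74$ for $b$. Every other community consists of one outsider with the single product $b$. In $s$ the anchors use $b$, agents $1$ and $2$ use $a$, and the outsiders abstain. The threshold of an outsider is his support for $b$ in $s$ plus $\varepsilon$, where $\varepsilon>0$ is below every positive weight. Agents $1$ and $2$ receive $\half$ and would receive $\tfrac14$ from $b$, so $s$ is a Nash equilibrium.

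Remove $a$ from the product set of agent $1$. From now on $a$ pays $-\half$ to agent $2$. Every user of $b$ has a positive payoff at the start or when he adopts it, so by induction nobody ever leaves $b$. Hence every improvement path is finite. At its end agents $1$ and $2$ use $b$, and receive at least $\tfrac54$. The payoffs of the anchors have grown. By induction on the distance from $\sigma$, every outsider has gained support for $b$, so he uses it and has a positive payoff. Thus everybody is strictly better off. The outcome is clearly an equilibrium of the original game as well.
\end{proof}

\begin{corollary}\label{cor:braess}
Let $A$ have a positive diagonal. If some community reaches all communities, then there are $\forall s$-vulnerable and $\forall s$-inefficient networks over $A$. Otherwise no network over $A$ is $\exists s$-vulnerable or $\exists s$-inefficient.
\end{corollary}

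\begin{proof}
The first claim follows from Theorems~\ref{thm:vul} and~\ref{thm:ine}. For the second, suppose that a product set is modified in community $\sigma$. The agents of the communities that $\sigma$ does not reach form a non-empty set that contains all their neighbours. They start with best responses, so none of them can be the first in this set to deviate. Hence their payoffs never change.
\end{proof}

\section{Unsafe networks}
\label{sec:uns}

For instability caused by a removal the dividing line is again reversibility.

\begin{theorem}\label{thm:uns}
Let $A$ be an influence matrix.
\begin{enumerate}[(i)]
\item If $A$ is reversible, then no network over $A$ is $\exists$-unsafe.
\item If $A$ is not reversible, then some network over $A$ with three products is $\forall$-unsafe.
\end{enumerate}
\end{theorem}

\begin{proof}
Part $(i)$ follows from Lemma~\ref{lem:pot}$(ii)$.

For $(ii)$, give every active agent of $\snet^*$ the product that he lacks, with a very small threshold. The anchors support all products equally. So by Lemma~\ref{lem:core}$(i)$ and $(ii)$ this product is his unique best response in every anchored joint strategy, and the resulting network has an anchored Nash equilibrium.

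Remove the added products one at a time. At some point we pass from a network $\snet$ with an anchored equilibrium $s$ to a contraction $\snet'$ without one. The affected agent is active. Whatever he selects first, the improvement path stays anchored, so it is infinite.
\end{proof}

\section{Networks without Nash equilibria}
\label{sec:ne}

If a network has no source nodes, then it is a Nash equilibrium for everybody to abstain. So in general Theorems~\ref{thm:fra} and~\ref{thm:uns} cannot be strengthened to fragile and unsafe networks. This obstacle disappears in two situations.

Call $\tau$ a \bfe{source community} if $A_{\sigma\tau}=0$ for all $\sigma$.

\begin{theorem}\label{thm:source}
Suppose that every community is reached by a source community. If $A$ is reversible, then the game of every network over $A$ has a Nash equilibrium. Otherwise there are a fragile and an unsafe network over $A$, each with three products.
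\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:pot}$(ii)$. For the second, consider the networks $\snet'$ from the proofs of Theorems~\ref{thm:fra} and~\ref{thm:uns}. In a Nash equilibrium the anchors of the source communities use their products. By induction on the distance from these communities, so do all anchors. Since $\game(\snet')$ has no anchored equilibrium, it has none at all.
\end{proof}

The second situation is that of \bfe{obligatory product selection} \cite{AS13}, in which the strategy $t_0$ is deleted from the game.

\begin{theorem}\label{thm:obl}
Under obligatory product selection the following are equivalent for every influence matrix $A$.
\begin{enumerate}[(i)]
\item $A$ is reversible.
\item In every network over $A$ all improvement paths are finite.
\item The game of every network over $A$ with three products has a Nash equilibrium.
\end{enumerate}
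\end{theorem}

\begin{proof}
Deleting $t_0$ creates no new profitable deviations, so $(i)$ implies $(ii)$ by Lemma~\ref{lem:pot}. Clearly $(ii)$ implies $(iii)$. Suppose that $A$ is not reversible. If nobody abstains in $\snet^*$, then the joint strategy is anchored and all payoffs are positive. So an equilibrium of the obligatory game would be an anchored equilibrium of $\game(\snet^*)$, and $(iii)$ fails.
\end{proof}

\section{Networks on a fixed graph}
\label{sec:fixed}

So far we were free to choose the sizes of the communities, and this freedom is needed. A directed cycle with at least three nodes is not reversible, yet by \cite[Section 8]{AMS13} no network on it is $\exists$-fragile or $\forall$-unsafe. It was also shown there that such a network can be $\exists$-unsafe. We now determine all weighted graphs with this property. Here the number of products is not restricted, and the weights cannot be rescaled.

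\begin{theorem}\label{thm:fixed}
Let $G$ be a weighted directed graph with $\sum_jw_{ji}\le1$ for all $i$. The following are equivalent.
\begin{enumerate}[(i)]
\item The weight matrix of $G$ is reversible.
\item In every network on $G$ all improvement paths are finite.
\item No network on $G$ is $\exists$-unsafe.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pot}, $(i)$ implies $(ii)$, which implies $(iii)$. Suppose that $(i)$ fails. Name the nodes of the cycle from Lemma~\ref{lem:cycle} by $1,\dots,\ell$, so that $\alpha_j=w_{j-1,j}$, $\beta_j=w_{j+1,j}$ and $\alpha_j+\beta_j\le1$.

The idea is to treat the threshold of the product that a node currently uses as a balance in his own currency. If $j$ joins $j-1$ and then $j-1$ leaves, the balance of $j$ can grow by almost $\alpha_j$, while that of $j-1$ need only fall by slightly more than $\beta_{j-1}$. Around the cycle these exchange rates permit arbitrage.

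For a small $\varepsilon>0$ choose rational numbers $\alpha'_j\in(\alpha_j-4\varepsilon,\alpha_j-3\varepsilon)$ and $\beta'_j\in(\beta_j+\varepsilon,\beta_j+2\varepsilon)$. They are positive, $\alpha'_j+\beta'_j+\varepsilon<1$ and $\prod_j\alpha'_j>\prod_j\beta'_j$. By Note~\ref{not:cyc} there are $\lambda_j>0$ with
\begin{equation}\label{eq:rates}
\lambda_j\alpha'_j>\lambda_{j-1}\beta'_{j-1}\qquad\text{for all } j .
\end{equation}
Let $Q$ be a common denominator of all $\alpha'_j$ and $\beta'_j$, and let $B_j$ be the finite set of positive multiples of $1/Q$ that are at most $\alpha'_j+\beta'_j$. For $y\in B_j$ put $y^+:=\min(y,\beta'_j)+\alpha'_j\in B_j$. We use the following products.
\begin{itemize}
\item A product $t$, available to each node $j$ of the cycle with threshold $\alpha_j+\beta_j$.
\item For $x\in B_j$, a product $\langle j,x\rangle$, available only to $j$, with threshold $x$.
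\item For $x\in B_{j-1}$ with $x>\beta'_{j-1}$ and for $y\in B_j$, a product $\langle j,x,y\rangle$, available to $j-1$ with threshold $x-\varepsilon$ and to $j$ with threshold $y^++\varepsilon$.
\end{itemize}
All these thresholds lie in $(0,1]$. Each node outside the cycle has one product of his own and plays a fixed best response throughout.

Identify $(x_1,\dots,x_\ell)\in\prod_jB_j$ with the joint strategy in which each $j$ uses $\langle j,x_j\rangle$. Call $j$ \emph{rich} if $x_j>\beta'_j$. If $j-1$ is rich, then with $x:=x_{j-1}$ and $y:=x_j$ we can perform the deviations
\[
j-1:\langle j,x,y\rangle,\quad j:\langle j,x,y\rangle,\quad j-1:\langle j-1,x-\beta'_{j-1}\rangle,\quad j:\langle j,y^+\rangle .
\]
Their gains are $\varepsilon$, at least $\alpha_j-\alpha'_j-\varepsilon$, $\beta'_{j-1}-\beta_{j-1}-\varepsilon$ and $\varepsilon$, so all four are profitable. We call this sequence a \emph{transfer to $j$}.

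Put $E:=\sum_j\lambda_j(x_j-\beta'_j)$. We claim that if $E>0$, then some transfer is possible and keeps $E>0$. Indeed, some node is rich. If not all nodes are rich, choose $j$ such that $j-1$ is rich and $j$ is not. The transfer to $j$ increases $E$ by $\lambda_j\alpha'_j-\lambda_{j-1}\beta'_{j-1}>0$. If all nodes are rich, perform a transfer to any $j$. Afterwards the term of $j$ in $E$ equals $\lambda_j\alpha'_j$, the term of $j-1$ exceeds $-\lambda_{j-1}\beta'_{j-1}$, and the other terms are positive. So again $E>0$. Consequently an infinite improvement path starts in every vector with $E>0$.

Finally, let all nodes of the cycle use $t$. By Lemma~\ref{lem:cycle}$(ii)$ their payoffs are $0$, and their other products have negative payoffs. So this is a Nash equilibrium. Remove $t$ from the product set of node $1$ and let him select $\langle1,\alpha'_1\rangle$. In turn, each of $j=2,\dots,\ell$ has a payoff of at most $-\alpha_j$ and profitably switches to $\langle j,\alpha'_j\rangle$. We arrive at the vector $(\alpha'_1,\dots,\alpha'_\ell)$, for which $E>0$ by (\ref{eq:rates}). So the network is $\exists$-unsafe.
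\end{proof}

\section{Conclusions}
\label{sec:conc}

For networks of communities of arbitrary sizes, the four paradoxes of \cite{AMS13} have two different causes. Permanent instability comes from the pattern of influence. It is impossible when the influence matrix is reversible, and otherwise it can be made inevitable with three products. In contrast, the analogue of the Braess paradox and its dual occur already when everybody influences everybody equally. Differences in the product sets and thresholds are enough to produce them.

Several questions remain. Corollary~\ref{cor:braess} assumes a positive diagonal, and we have not classified the vulnerable and inefficient cases when no community that reaches all others influences itself. For a fixed weighted graph we characterized only $\exists$-unsafety, using many products and deviations that need not be best responses. Finally, the communities in Lemma~\ref{lem:core} may become large when the matrix is close to a reversible one. It would be interesting to know how many agents are needed to turn a given bias around a cycle into permanent instability.

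\begin{thebibliography}{99}

\bibitem{AnS14}
E.~Anshelevich and S.~Sekar.
\newblock Approximate equilibrium and incentivizing social coordination.
\newblock arXiv:1404.4718, 2014.

\bibitem{AM11}
K.~R. Apt and E.~Markakis.
\newblock Diffusion in social networks with competing products.
\newblock In \emph{Proc.\ SAGT 2011}, LNCS 6982, pages 212--223. Springer, 2011.

\bibitem{AMS13}
K.~R. Apt, E.~Markakis, and S.~Simon.
\newblock Paradoxes in social networks with multiple products.
\newblock arXiv:1301.7592, 2013. Journal version: \emph{Synthese}, 193(3):663--687, 2016. Our references are to the arXiv version.

\bibitem{AS13}
K.~R. Apt and S.~Simon.
\newblock Social network games with obligatory product selection.
\newblock arXiv:1305.5050, 2013.

\bibitem{Bra68}
D.~Braess.
\newblock \"Uber ein Paradoxon aus der Verkehrsplanung.
\newblock \emph{Unternehmensforschung}, 12:258--268, 1968.

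\bibitem{FM01}
J.~W. Friedman and C.~Mezzetti.
\newblock Learning in games by random sampling.
\newblock \emph{Journal of Economic Theory}, 98:55--84, 2001.

\bibitem{GMW14}
R.~Gopalakrishnan, J.~R. Marden, and A.~Wierman.
\newblock Potential games are necessary to ensure pure Nash equilibria in cost sharing games.
\newblock \emph{Mathematics of Operations Research}, 39(4):1252--1296, 2014.

\bibitem{Gra78}
M.~Granovetter.
\newblock Threshold models of collective behavior.
\newblock \emph{American Journal of Sociology}, 83(6):1420--1443, 1978.

\bibitem{HKM20}
T.~Harks, M.~Klimm, and J.~Matuschke.
\newblock Pure Nash equilibria in resource graph games.
\newblock arXiv:2007.09017, 2020.

\bibitem{Kel79}
F.~P. Kelly.
\newblock \emph{Reversibility and Stochastic Networks}.
\newblock Wiley, 1979.

\bibitem{KLW97}
H.~Konishi, M.~Le~Breton, and S.~Weber.
\newblock Pure strategy Nash equilibrium in a group formation game with positive externalities.
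\newblock \emph{Games and Economic Behavior}, 21:161--182, 1997.

\bibitem{Mil06}
I.~Milchtaich.
\newblock Network topology and the efficiency of equilibrium.
\newblock \emph{Games and Economic Behavior}, 57:321--346, 2006.

\bibitem{MS96}
D.~Monderer and L.~S. Shapley.
\newblock Potential games.
\newblock \emph{Games and Economic Behavior}, 14:124--143, 1996.

\bibitem{Nea26}
P.~R. Neary.
\newblock When are complements and substitutes dual?
\newblock arXiv:2610.39844, 2026.

\bibitem{RN16}
M.~Raskin and N.~Nikitenkov.
\newblock Paradoxical examples of social networks games with product choice.
\newblock arXiv:1608.08859, 2016.

\bibitem{SA15}
S.~Simon and K.~R. Apt.
\newblock Social network games.
\newblock \emph{Journal of Logic and Computation}, 25(1):207--242, 2015.

\end{thebibliography}

\end{document}
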